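# Limits of lifting and preconditioning for cold-started dual gradient methods in model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract—** In model predictive control (MPC), the problem handed to a dual gradient method can be chosen offline. Giselsson bounded the number of fast gradient iterations needed for relative dual accuracy $\epsilon$ by $2\Gamma/\sqrt\epsilon$, and minimized $\Gamma$ over scalings of the constraints. We ask how much more is gained by changing the problem itself. We allow any strongly convex relaxation with nonnegative cost, of any size, in which the initial state enters only through a convex quadratic term and the right-hand side of dualized linear constraints. Equality multipliers may have any metric, and inequality multipliers any block-diagonal metric with bounded blocks. The method is cold started, with the Lipschitz step size and momentum at most one, and $\epsilon\le1/2$ is fixed. We construct MPC problems with nine states and arbitrarily large $\Gamma$ on which every such choice needs $\Omega(\Gamma/\log^2\Gamma)$ iterations. Conversely, if the ratio of constrained to unconstrained cost is bounded, every problem with $n$ states has a relaxation that needs only $\Gamma^{\max\{n-2,0\}/4}$ iterations, up to logarithms. In this setting the bound can therefore always be improved by a power if $n\le5$, but not if $n\ge9$. A polylogarithmic count is always attainable if and only if $n\le2$.

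## I. Introduction

The iterations of a dual gradient method for MPC are cheap, but their number depends on how the optimization problem is written. The plant, cost and constraints are known in advance, so there is time to look for a good way to write it. Giselsson [7] proved that the cold-started fast gradient method reaches relative dual accuracy $\epsilon$ within $2\Gamma/\sqrt\epsilon$ iterations on a scaled copy of the feasible set. The number $\Gamma$ is explicit, and [7] minimizes it over scalings of the constraints by semidefinite programming.

Scaling is only one option. One can also change the metric, keep constraints in the inner problem, add redundant constraints, lift to more variables, or pass to a relaxation. A lower bound for one formulation says nothing about the others. This paper treats them together, in a class that has no size limit (Definition 1). The algorithm remains a cold-started projected gradient method with momentum and the Lipschitz step size, and the tolerance is fixed.

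The main result is an example with nine states, in which three subsystems in $\mathbb R^3$ share an input budget. Every formulation with bounded preconditioner blocks needs $\Omega(\Gamma/\log^2\Gamma)$ iterations on it. The method of [7] is thus worst-case optimal in the whole class, up to two logarithms. The example has $O(\log\Gamma)$ constraints, so the iteration count is exponential in their number. The same proof gives a polynomial lower bound for every $n\ge3$. In the other direction, we show that reformulation always gains a power of $\Gamma$ when $n\le5$, provided that the ratio $\kappa$ of constrained to unconstrained cost is bounded. Whether this holds for $n=6,7,8$ is left open.

Upper bounds for other splittings are given in [14], [16], and metrics and preconditioners are designed in [8], [9], [10], [15]. The oracle lower bounds in [13], [17] restrict access to the constraint matrix, so they do not apply when that matrix can be processed offline. The theory of extended formulations [18] covers all lifts, and we borrow its device of comparing slack vectors at different points. Its bounds concern size, whereas ours concern iterations at any size. Our example uses the polyhedral approximation of the second-order cone in [2]. Our upper bound refines the packing argument of [4], [6], using Minty's change of variables [11]. Methods of other kinds can beat the fast gradient rate under a 1-norm bound on the solution [12], and our lower bound does not apply to them.

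## II. Problem setup and preliminaries

As in [7], the MPC problem with initial state $\bar x\in\mathbb R^n$ is

$$
\begin{aligned}
V_N(\bar x)=\min\ &\tfrac12\sum_{t=0}^{N-1}(x_t^TQx_t+u_t^TRu_t)+\tfrac12x_N^TQ_Nx_N\\
\text{s.t. }&x_0=\bar x,\quad x_{t+1}=Ax_t+Bu_t,\\
&(x_t,u_t)\in\mathcal X\times\mathcal U\ \ (t<N),\quad x_N\in\mathcal X_f .
\end{aligned}\tag{1}
$$

The weights are positive definite, and the three sets are compact polytopes with the origin in their interiors. In stacked form, (1) minimizes $\frac12\mathbf y^T\mathbf H\mathbf y$ subject to $\mathbf A\mathbf y=\mathbf b\bar x$ and $\mathbf C\mathbf y\le\mathbf d$. The set of feasible initial states is $\mathbb X_N$, and accuracy is required on $\beta\mathbb X_N$ for a given $\beta\in(0,1)$. Put

$$
\Phi=\mathbf A\mathbf H^{-1}\mathbf A^T,\qquad \Psi=\Phi^{-1}\mathbf A\mathbf H^{-1}\mathbf C^T,\qquad P=\mathbf b^T\Phi^{-1}\mathbf b .
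$$

The optimal cost without inequality constraints is $\frac12\bar x^TP\bar x$. Let $\kappa\ge1$ be the least number with $V_N(\bar x)\le\frac\kappa2\bar x^TP\bar x$ on $\mathbb X_N$, and let $P_\beta$ be the maximum of $\sqrt{\bar x^TP\bar x}$ on $\beta\mathbb X_N$. Further, let

$$
L=\left\|\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix}\mathbf H^{-1/2}\right\|^2,\qquad
\nu=\frac1{\min_j[\mathbf d]_j}\left\|\begin{bmatrix}\Psi\\ I\end{bmatrix}\right\|,\qquad
\rho=\|\Phi^{-1}\mathbf bP^{-1/2}\| .
$$

Multiplying the equalities by an invertible $E$ and the inequalities by a positive diagonal $F$ changes $L$, $\nu$ and $\rho$. With their new values, define

$$
\Gamma(E,F)=\sqrt L\left(\frac{(\kappa-1)P_\beta}{2(1-\beta)}\,\nu+\rho\right),\qquad \Gamma=\inf_{E,F}\Gamma(E,F).\tag{2}
$$

Since $\rho^2\ge1/\|\Phi\|\ge1/L$, we have $\Gamma\ge1$.

*Proposition 1 ([7, Theorems 1 and 2]):* For $\bar x\in\beta\mathbb X_N$, the optimal multipliers of the scaled problem satisfy
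$$\sqrt L\,\|(\boldsymbol\lambda^*,\boldsymbol\mu^*)\|\le\Gamma(E,F)\sqrt{\bar x^TP\bar x}.$$
The cold-started fast gradient method has relative dual error at most $\epsilon$ for all $k\ge2\Gamma(E,F)/\sqrt\epsilon-1$.

We now describe the problems that may replace (1). They are normalized so that the metric is Euclidean and the step size is one.

*Definition 1:* A *formulation* of (1) with *block size* $q$ is a program

$$
\widetilde V(\bar x)=\tfrac12\bar x^TS\bar x+\min_y\{f(y)\mid Gy-g(\bar x)\in\mathcal Z^\circ\}\tag{3}
$$

of any finite dimension, with the following properties.

1. $S\succeq0$, and $f$ is closed, proper and 1-strongly convex, with values in $[0,\infty]$.
2. $\|G\|\le1$, and $g$ is affine.
3. $\mathcal Z^\circ$ is the polar of a product $\mathcal Z$ of cones $\mathcal Z_i\subseteq\mathbb R^{q_i}$, where $q_i\le q$ and $\mathcal Z_i$ is defined by at most $q_i$ homogeneous linear inequalities.
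4. $\widetilde V\le V_N$ on $\mathbb X_N$.

The dual function is
$$D(\bar x,z)=\tfrac12\bar x^TS\bar x+\min_y\{f(y)+z^T(Gy-g(\bar x))\}.$$
It is concave in $z$ with a 1-Lipschitz gradient. For $\bar x\in\mathbb X_N$ and $z\in\mathcal Z$, weak duality gives $D(\bar x,z)\le V_N(\bar x)$.

*Algorithm 1:* **Dual gradient method with momentum**

Set $z^0=z^{-1}=0$. For $k\ge0$, choose $\theta_k\in[-1,1]$ and let

$$
v^k=z^k+\theta_k(z^k-z^{k-1}),\qquad z^{k+1}=\Pi_{\mathcal Z}\big(v^k+\nabla_zD(\bar x,v^k)\big),
$$

where $\Pi_{\mathcal Z}$ is the Euclidean projection.

The $\theta_k$ may depend on $\bar x$ and on the iterates, so momentum restarts are included. The accuracy criterion is that of [7],

$$
V_N(\bar x)-D(\bar x,z^k)\le\epsilon V_N(\bar x).\tag{4}
$$

*Proposition 2 ([1], [7, Proposition 2]):* If $\theta_k=(k-1)/(k+2)$ and $z^*$ maximizes $D(\bar x,\cdot)$ on $\mathcal Z$, then for $k\ge1$
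$$D(\bar x,z^*)-D(\bar x,z^k)\le2\|z^*\|^2/(k+1)^2.$$

*Remark 1:* The method of [7] is the case $q=1$, $S=0$, $y=\mathbf H^{1/2}\mathbf y$ and $z=\sqrt L(\boldsymbol\lambda,\boldsymbol\mu)$. A metric that majorizes the dual Hessian, as in [8], [9], is absorbed by a linear change of $z$. Equality multipliers range over a product of lines, so they admit a dense metric even when $q=1$. Keeping the dynamics in the inner problem, as in [14], gives $S=P$ after they are eliminated. Any convex constraint that does not involve $\bar x$ can be put into $f$, as in [16].

### A. Notation

The norm $\|\cdot\|$ is Euclidean or the induced norm, and $[a]_i$ is the $i$th entry of $a$. We write $a_\pm=\max\{\pm a,0\}$ entrywise. The symbols $c$ and $K$ denote positive constants that may change between lines. In Sections III and IV they depend only on the state dimension or, in Lemma 3, the sphere dimension. In Section V they may also depend on $\epsilon$ and on an upper bound on $\kappa$.

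## III. Iterate and residual bounds

This section shows that a cheap, almost feasible point forces Algorithm 1 to be slow. It also provides the geometric estimate used to find such a point. The first lemma is the standard energy argument [1], [5].

*Lemma 1:* For every formulation and every $\bar x\in\mathbb X_N$, the iterates satisfy $\|z^k\|\le k\sqrt{2V_N(\bar x)}$.

*Proof.* We suppress $\bar x$. The point $z^{k+1}$ maximizes over $\mathcal Z$ the function
$$z\mapsto D(v^k)+\nabla D(v^k)^T(z-v^k)-\tfrac12\|z-v^k\|^2,$$
which is 1-strongly concave and lies below $D$. Comparing with $z=z^k$ and using concavity of $D$ gives

$$
D(z^{k+1})-\tfrac12\|z^{k+1}-z^k\|^2\ge D(z^k)-\tfrac12\|v^k-z^k\|^2\ge D(z^k)-\tfrac12\|z^k-z^{k-1}\|^2 .
$$

By induction, the left side is at least $D(0)\ge0$. Since $D(z^{k+1})\le V_N$, each step has length at most $\sqrt{2V_N}$. □

Next, the blocks are reduced to scalar inequalities.

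*Lemma 2:* For every formulation with block size $q$, there is a matrix $\Lambda$ with $\|\Lambda\|\le1$ such that $\Lambda h\le0$ for $h\in\mathcal Z^\circ$, and

$$
z^Th\le4^q\|z\|\,\|(\Lambda h)_+\|\quad\text{for all }z\in\mathcal Z\text{ and all }h .
$$

*Proof.* The polytope $\mathcal Z_i\cap[-1,1]^{q_i}$ is defined by at most $3q$ inequalities. It therefore has at most $8^q$ vertices, each of norm at most $\sqrt q$. Let $\Lambda_i$ have these vertices as rows, so that $\|\Lambda_i\|\le\sqrt{q8^q}\le4^q$, and put $\Lambda=4^{-q}\operatorname{blkdiag}(\Lambda_i)$.

The rows of $\Lambda$ lie in $\mathcal Z$, which gives the first claim. For nonzero $z_i\in\mathcal Z_i$, the vector $z_i/\|z_i\|$ lies in the polytope, so $z_i^Th_i\le\|z_i\|\,\|(\Lambda_ih_i)_+\|$. Sum over $i$ and apply the Cauchy–Schwarz inequality. □

The last lemma says that an affine function on a sphere cannot be both nearly nonnegative everywhere and small on a large set.

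*Lemma 3:* Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$, and let $\ell(\omega)=\sigma-a^T\omega$ with $\sigma>0$. Let $\mathcal A$ be an event of probability $\pi$, and suppose that $\mathbb E[\ell_-^2+\ell_+^2\mathbf 1_{\mathcal A}]\le\Delta$. Then

$$
\pi\le K(\Delta/\sigma^2)^\gamma\quad\text{for }0\le\gamma\le\frac{m-1}{m+3}.
$$

*Proof.* The case $\gamma=0$ is trivial, so assume $m\ge2$ and $\pi>0$. After a rotation, $\ell=\sigma-\|a\|\xi$ with $\xi=[\omega]_1$. Let $\mathcal A^*=\{\xi\ge1-h\}$ be the cap of probability $\pi$. Since $\ell_+^2$ is nonincreasing in $\xi$, replacing $\mathcal A$ by $\mathcal A^*$ does not increase the expectation. Minimizing over $\|a\|$ then gives

$$
\Delta\ge\pi\,\mathbb E[\ell^2\mid\mathcal A^*]\ge\pi\sigma^2\frac{\operatorname{Var}(\xi\mid\mathcal A^*)}{\mathbb E[\xi^2\mid\mathcal A^*]}\ge\pi\sigma^2\operatorname{Var}(\xi\mid\mathcal A^*).
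$$

The density of $u=1-\xi$ on $(0,2)$ is proportional to $(u(2-u))^{(m-3)/2}$. Hence $\pi\le Kh^{(m-1)/2}$, while each of the intervals $[h/8,h/4]$ and $[h/2,3h/4]$ has probability at least $ch^{(m-1)/2}$. The conditional variance is therefore at least $ch^2\ge c\pi^{4/(m-1)}$. This proves the claim for the largest $\gamma$. Smaller values follow because $\pi\le1$. □

## IV. Lower bounds for all formulations

### A. The MPC problems

Fix $n\ge3$ and $0<\delta\le1/100$. Split the state into $p\le3$ parts $x^{(i)}\in\mathbb R^{n_i}$. For $n=3,\dots,8$ we use, respectively,

$$
(n_i)=(1,2),\ (1,3),\ (1,4),\ (2,4),\ (1,3,3),\ (2,3,3),
$$

and for $n\ge9$ we use $(n-6,3,3)$. Put $\gamma_i=(n_i-1)/(n_i+3)$, except that $\gamma_1=1/3$ when $n\ge9$, and define

$$
\alpha_n=\frac{\gamma_2+\dots+\gamma_p}{1-\gamma_1}.\tag{5}
$$

Thus $\alpha_3=1/5$ and $\alpha_n=1$ for $n\ge9$. The other values are in Table I. Let

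$$
|x|_\Sigma=\sum_{i=1}^p\|x^{(i)}\|,\qquad\mathcal B=\{x\mid|x|_\Sigma\le1\},
$$

and note that $\|x\|\le|x|_\Sigma\le\sqrt3\|x\|$.

*Lemma 4:* There are a matrix $B$ and a compact polytope $\mathcal U=\{u\mid C_uu\le\mathbf 1\}$ with $M\le K\log(1/\delta)$ inequalities such that

$$
\mathcal B\subseteq B\mathcal U\subseteq(1+\delta)\mathcal B,\qquad\|C_uu\|\le M\ \text{ on }\mathcal U .
$$

*Proof.* By [2, Theorem 1.1], there is a polyhedral cone with $O(m\log(2/\delta))$ variables and inequalities whose projection contains $\{(\xi,s)\in\mathbb R^{m+1}\mid\|\xi\|\le s\}$ and is contained in $\{\|\xi\|\le(1+\delta)s\}$. Apply this to each part and add the constraint $\sum_is_i\le1$. The result is a polyhedron whose projection lies between $\mathcal B$ and $(1+\delta)\mathcal B$. Intersecting it with a large box leaves the projection unchanged.

Choose coordinates in the affine hull of this polytope, with the origin at its analytic center [3, Section 8.5.3]. It then has the form $\mathcal U_0=\{u\mid C_0u\le\mathbf 1\}$ with $\mathbf 1^TC_0=0$, and the projection is an affine map $\Pi_0$. Take
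$$\mathcal U=\mathcal U_0\times\mathcal U_0,\qquad B(u,u')=\tfrac12\big(\Pi_0(u)-\Pi_0(u')\big).$$
The map $B$ is linear, and the inclusions follow from the symmetry of $\mathcal B$. For $u\in\mathcal U$, the slack vector $s=\mathbf 1-C_uu\ge0$ has sum $M$. Hence $\|C_uu\|^2=\|s\|^2-M\le M^2$. □

The problem $\mathcal P_{n,\delta}$ is (1) with these $B$ and $\mathcal U$, and

$$
\begin{gathered}
N=1,\quad A=Q=I,\quad R=C_u^TC_u/M^2,\quad Q_N=\delta^{-2}I,\\
\mathcal X=[-2,2]^n,\quad\mathcal X_f=[-100\delta,100\delta]^n,\quad\beta=1-\delta .
\end{gathered}
$$

*Lemma 5:* The problem $\mathcal P_{n,\delta}$ has the following properties.

1. $(1+100\delta)\mathcal B\subseteq\mathbb X_N$, with $V_N\le1$ on $\mathcal B$ and $V_N\le K$ on $\mathbb X_N$.
2. If $|\bar x|_\Sigma=1+9\delta$, then $\bar x\in\beta\mathbb X_N$ and $V_N(\bar x)\ge10$.
3. $\kappa\le K$ and $\Gamma\le K\delta^{-1}\log^2(1/\delta)$.

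*Proof.* Lemma 4 gives $u^TRu\le1$ on $\mathcal U$, so every feasible point costs at most $K$. For $x\in\mathcal B$, choose $u\in\mathcal U$ with $Bu=-x$. This input takes $x$ to zero at cost at most one, and takes $(1+100\delta)x$ into $\mathcal X_f$. This proves the first property.

For the second, note that $1+9\delta\le(1-\delta)(1+100\delta)$. Every input leaves $|x_1|_\Sigma\ge8\delta$, so the terminal cost is at least $64/6>10$.

For the third, observe that $P\succeq I$. On $\mathcal B$, scaling the input above gives $V_N(\bar x)\le|\bar x|_\Sigma^2\le3\|\bar x\|^2$. Outside $\mathcal B$ we have $\|\bar x\|^2\ge1/3$ and $V_N\le K$. Hence $\kappa\le K$, and also $P_\beta\le K$.

Take $E=I$ and choose $F$ so that $\mathbf d=\mathbf 1$. Since $\mathcal U\subseteq\{u\mid u^TRu\le1\}\subseteq M\mathcal U$, the matrix $W=BR^{-1}B^T$ satisfies $\frac13I\preceq W\preceq4M^2I$. For the multipliers of $x_0=\bar x$ and $x_1-x_0-Bu_0=0$,

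$$
\boldsymbol\lambda^T\Phi\boldsymbol\lambda=\|\lambda_0-\lambda_1\|^2+\lambda_1^T(\delta^2I+W)\lambda_1 ,
$$

so $cI\preceq\Phi\preceq KM^2I$. The matrix $\mathbf C\mathbf H^{-1}\mathbf C^T$ is block diagonal, with blocks of norm $1/2$, $2\cdot10^{-4}$ and $M^2$. Consequently,

$$
L\le KM^2,\qquad\|\Psi\|\le\|\Phi^{-1/2}\|M\le KM,\qquad\rho\le\|\Phi^{-1/2}\|\le K .
$$

Substitution in (2) gives $\Gamma\le KM^2/\delta$. □

### B. The iteration bound

Let $\omega_1,\dots,\omega_p\in\mathbb R^n$ be independent, with $\omega_i$ uniform on the unit sphere of the $i$th part. The hard initial state is

$$
\hat x=\frac{1+t}p\sum_{i=1}^p\omega_i,\qquad t=9\delta .
$$

It satisfies $|\hat x|_\Sigma=1+9\delta$, and so lies in $\beta\mathbb X_N$.

*Theorem 1:* Let $n\ge3$, $0<\delta\le1/100$ and $\epsilon\le1/2$. Apply Algorithm 1 to any formulation of $\mathcal P_{n,\delta}$ with block size $q$. With probability at least $1/2$, the criterion (4) fails at $\hat x$ for every

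$$
k<c\,4^{-q}\,\delta^{-\alpha_n}.
$$

The constant $c$ depends only on $n$.

*Proof.* We construct a point that is too cheap for $\hat x$ and show that it is almost feasible.

*Step 1: a cheap point.* Translate $y$ so that $f$ is minimized at zero, which does not change $D$. For $x$ in the interior of $\mathbb X_N$, let $y(x)$ be the minimizer in (3). Strong convexity gives $\|y(x)\|^2\le2V_N(x)\le K$.

The map $y(\cdot)$ is continuous, so the expectations below are defined. Indeed, $\varphi(x)=f(y(x))$ is finite and convex, hence continuous, and
$$\tfrac18\|y(x)-y(x')\|^2\le\tfrac12\varphi(x)+\tfrac12\varphi(x')-\varphi\big(\tfrac{x+x'}2\big).$$

Put $\hat y=\frac1p\sum_iy(\omega_i)$. By convexity and Lemma 5,

$$
\tfrac12\hat x^TS\hat x+f(\hat y)\le\frac{(1+t)^2}p\sum_i\widetilde V(\omega_i)\le2 .
$$

Let $r=\Lambda(G\hat y-g(\hat x))$, with $\Lambda$ from Lemma 2. Inserting $\hat y$ in the definition of $D$ and using Lemmas 1 and 2 gives

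$$
D(\hat x,z^k)\le2+K4^qk\,\|r_+\| .
$$

The criterion (4) requires $D(\hat x,z^k)\ge5$. By Markov's inequality, it therefore suffices to prove

$$
\mathbb E\|r_+\|^2\le Kt^{2\alpha_n}.\tag{6}
$$

*Step 2: the residual of one row.* Define

$$
\bar g(x)=\Lambda g(x),\qquad e(x)=\Lambda Gy(x),\qquad s(x)=\bar g(x)-e(x).
$$

Then $\|e(x)\|\le K$ and $s(x)\ge0$. Fix a row, and let $r,\bar g,e,s$ denote its entries until the rows are summed in Step 4. Put $\sigma=\bar g(0)$ and $\hat e=\frac1p\sum_ie(\omega_i)$. Since $\bar g$ is affine,

$$
r=t\sigma-t\hat e-\frac{1+t}p\sum_is(\omega_i).
$$

If $\sigma\le0$, then $r_+\le t|\hat e|$. Suppose that $\sigma>0$, and let $\mathcal A_i$ be the event $s(\omega_i)\le3t\sigma$, with probability $\pi_i$. If all the $\mathcal A_i$ occur, then $r_+\le t|\hat e|+t\sigma$. Otherwise $r_+\le t|\hat e|$. Independence gives

$$
\mathbb Er_+^2\le2t^2\,\mathbb E\hat e^2+2t^2\sigma^2\pi_1\cdots\pi_p .\tag{7}
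$$

*Step 3: bounds on the probabilities.* The points $(1+8t)\omega_i$ are interior to $\mathbb X_N$, because $8t=72\delta$. Define

$$
\ell(\omega)=\bar g((1+8t)\omega),\qquad\psi(\omega)=2|e(\omega)|+|e((1+8t)\omega)| .
$$

Feasibility at $(1+8t)\omega_i$ gives $\ell(\omega_i)\ge-|e((1+8t)\omega_i)|$. On $\mathcal A_i$, since $1+8t\le2$, we also have

$$
\ell(\omega_i)=(1+8t)\big(s(\omega_i)+e(\omega_i)\big)-8t\sigma\le2|e(\omega_i)|-2t\sigma .
$$

Thus $\ell_-\le\psi$ everywhere on the $i$th sphere, and on $\mathcal A_i$ both $\ell_+\le\psi$ and $2t\sigma\le\psi$.

Let $\Delta=\sum_i\mathbb E\psi(\omega_i)^2$. The function $\ell$ is affine with constant term $\sigma$. Lemma 3 and Markov's inequality therefore give

$$
\pi_i\le K(\Delta/\sigma^2)^{\gamma_i}\quad(1\le i\le p),\qquad\pi_1\le t^{-2}\Delta/\sigma^2 .
$$

*Step 4: summation.* Write $\alpha=\alpha_n$ and $\pi_1=\pi_1^\alpha\pi_1^{1-\alpha}$. Use the first bound on $\pi_1^\alpha$ and on $\pi_2,\dots,\pi_p$, and the second on $\pi_1^{1-\alpha}$. By (5), the total exponent of $\Delta/\sigma^2$ is
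$$\alpha\gamma_1+1-\alpha+\sum_{i\ge2}\gamma_i=1.$$
Hence $t^2\sigma^2\pi_1\cdots\pi_p\le Kt^{2\alpha}\Delta$.

The vectors $e(x)$ have norm at most $K$. The sums of $\Delta$ and of $\mathbb E\hat e^2$ over all rows are therefore at most $K$, however many rows there are. Summing (7), together with the bound for rows with $\sigma\le0$, proves (6). □

*Corollary 1:* For $\mathcal P_{n,\delta}$, we have $\Gamma\to\infty$ as $\delta\to0$. Under the assumptions of Theorem 1, some initial state in $\beta\mathbb X_N$ needs at least

$$
c\,4^{-q}\big(\Gamma/\log^2(2\Gamma)\big)^{\alpha_n}
$$

iterations. For $n\ge9$, this is $c\,4^{-q}\Gamma/\log^2(2\Gamma)$.

*Proof.* Theorem 1 applies to the method of [7]. With $\epsilon=1/2$, Proposition 1 then gives $\Gamma\ge c\delta^{-\alpha_n}$, so $\log(1/\delta)\le K\log(2\Gamma)$. Lemma 5 now gives $1/\delta\ge c\Gamma/\log^2(2\Gamma)$. □

*Remark 2:* Suppose that $J$ formulations are stored and one is selected after the state is measured. Summing (6) over them shows that, for some $\hat x$, all of them need $c\,4^{-q}\delta^{-\alpha_n}/\sqrt J$ iterations.

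*Remark 3:* Some dependence on $q$ is unavoidable. If all $O(\log(1/\delta))$ constraints form one block, the metric can be taken arbitrarily close to the dual Hessian. Proposition 2 then gives $O(1/\sqrt\epsilon)$ iterations.

## V. Reformulation in low state dimension

In this section, $\sqrt{2V_N}$ is approximated by a maximum of affine functions, few of which are positive at any one state. That maximum is then computed by a well-scaled quadratic program. Throughout, $0<\epsilon<1$ and $\eta=\epsilon/4$. We begin with a packing lemma.

*Lemma 6:* Let $a_j,w_j\in\mathbb R^{n+1}$, $j=1,\dots,J$, satisfy $\|a_j\|\le K_0\Gamma$, $\|w_j\|\le K_0$ and $a_j^Tw_j=1$. Suppose that $a_i^Tw_j\le1$ for all $i,j$, and that $a_i^Tw_j\le1-\eta$ for $i<j$. Then $J\le K\Gamma^{(n+1)/2}$. Moreover, for every unit vector $v$,

$$
\#\{j\mid|a_j^Tv|\le K_0\}\le K\Gamma^{(n-2)_+/2}\log^2(2\Gamma).
$$

Here $K$ also depends on $K_0$.

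*Proof.* For $i\ne j$ we have $(a_i-a_j)^T(w_i-w_j)\ge\eta$. Since $\|a+w\|^2\ge4a^Tw$, the points $\Gamma^{-1/2}a_j+\Gamma^{1/2}w_j$ are at mutual distance at least $2\sqrt\eta$. They lie in a ball of radius $2K_0\sqrt\Gamma$, so comparing volumes proves the first claim.

For the second claim we remove three coordinates from this argument. If $n=1$, first append a zero coordinate. Rotate so that $v$ is the third basis vector, keep only the indices being counted, and put $\tau=\eta/8$.

Multiply each $a_j$ and each $w_j$ by a factor in $(1-\tau,1]$, so that $|[w_j]_1|$ and $|[a_j]_2|$ are zero or integer powers of $1-\tau$. The upper bounds on $a_i^Tw_j$ remain valid, and now $a_j^Tw_j\ge1-2\tau$. Thus

$$
(a_i-a_j)^T(w_i-w_j)\ge\eta-4\tau=4\tau\qquad(i\ne j).\tag{8}
$$

Partition the indices into classes such that, within each class:

- the numbers $[w_j]_1$ are all equal, or all have modulus at most $\tau/(4K_0\Gamma)$;
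- the numbers $[a_j]_2$ are all equal, or all have modulus at most $\tau/(4K_0)$;
- the numbers $[a_j]_3$ lie in an interval of length $\tau/(2K_0)$.

At most $K\log^2(2\Gamma)$ classes are needed. Within a class, each of the first three coordinates contributes at most $\tau$ to (8). The remaining $(n-2)_+$ coordinates therefore contribute at least $\tau$. If none remain, the class has at most one member. Otherwise, the volume argument in these coordinates bounds its size by $K\Gamma^{(n-2)/2}$. □

*Lemma 7:* Suppose that $\kappa>1+\epsilon$, and put $\phi=\sqrt{2V_N}$. There are $J\le K\Gamma^{(n+1)/2}\log(2\Gamma)$ affine functions $\ell_j$ with the following properties.

1. $\ell_j\le\phi$ on $\mathbb X_N$.
2. $\max_j\ell_j\ge(1-\eta)\phi$ on $\beta\mathbb X_N$.
3. At most $\chi=K\Gamma^{(n-2)_+/2}\log^3(2\Gamma)$ of them are positive at any point of $\mathbb X_N$.

*Proof.* Scale the constraints so that $\Gamma(E,F)\le2\Gamma$, and change state coordinates so that $P=I$. Then $\|x\|\le\phi(x)\le\sqrt\kappa\|x\|$ on $\mathbb X_N$.

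For nonzero $x\in\beta\mathbb X_N$, with primal-dual solution $(\mathbf y^*,\boldsymbol\lambda^*,\boldsymbol\mu^*)$, define

$$
\ell_x(\xi)=-\big(\boldsymbol\lambda^{*T}\mathbf b\xi+\boldsymbol\mu^{*T}\mathbf d\big)/\phi(x).
$$

If $\mathbf y$ is feasible for $\xi$, the optimality conditions give $\phi(x)\ell_x(\xi)\le\mathbf y^{*T}\mathbf H\mathbf y$, with equality at $(x,\mathbf y^*)$. By the Cauchy–Schwarz inequality, $\ell_x\le\phi$ on $\mathbb X_N$, and $\ell_x(x)=\phi(x)$. Since $\|\mathbf b\xi\|^2\le\|\Phi\|\,\xi^TP\xi\le L\|\xi\|^2$, Proposition 1 gives $\|\nabla\ell_x\|\le2\Gamma$.

Let $r_0=1/(\sqrt L\nu)$. For $\|x\|\le r_0$, the solution without inequality constraints satisfies
$$\|\mathbf C\mathbf y\|\le\sqrt L\|x\|\le\min_j[\mathbf d]_j.$$
It is therefore feasible, and $\phi(x)=\|x\|$. On this ball, property 2 is achieved by at most $K$ linear functions whose gradients form a net of the unit sphere. They also satisfy property 1.

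By (2), $P_\beta\le4\Gamma r_0/\epsilon$. The rest of $\beta\mathbb X_N$ is thus covered by $K\log(2\Gamma)$ shells $2^lr_0\le\|x\|\le2^{l+1}r_0$. Fix a shell, and rescale $x$ and $\phi$ by a common factor so that it becomes $1\le\|x\|\le2$.

Choose points $x_1,x_2,\dots$ of $\beta\mathbb X_N$ in the shell, for as long as possible, such that $\ell_{x_i}(x_j)<(1-\eta)\phi(x_j)$ for all $i<j$. Write
$$\ell_{x_j}(\xi)=a_j^T(\xi,1),\qquad w_j=(x_j,1)/\phi(x_j).$$
These vectors satisfy the assumptions of Lemma 6, with $K_0\ge\sqrt\kappa$ depending only on $\kappa$. The process therefore stops after at most $K\Gamma^{(n+1)/2}$ points, and property 2 then holds on the shell.

If $\xi\in\mathbb X_N$ and $\ell_{x_j}(\xi)>0$, then $0<a_j^Tv\le\sqrt\kappa$ for $v=(\xi,1)/\|(\xi,1)\|$. The second claim of Lemma 6 bounds the number of such $j$. Summing over the shells completes the proof. □

*Theorem 2:* For every problem (1) with $n$ states and every $\beta\in(0,1)$, there is a formulation with block size one for which Algorithm 1, with $\theta_k=(k-1)/(k+2)$, satisfies (4) for all $\bar x\in\beta\mathbb X_N$ and all

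$$
k\ge K\,\Gamma^{(n-2)_+/4}\log^{5/2}(2\Gamma).
$$

It is a quadratic program with at most $K\Gamma^{(n+1)/2}\log(2\Gamma)$ variables and constraints. The constant $K$ depends only on $n$, $\epsilon$ and an upper bound on $\kappa$.

*Proof.* If $\kappa\le1+\epsilon$, take $S=P$, $f(y)=\frac12y^2$, $G=0$ and $g=0$. Then (4) holds for every $k$.

Otherwise, take the functions from Lemma 7 and add zero functions until $J$ is a power of two. Attach them to the leaves of a complete binary tree with $h\le K\log(2\Gamma)$ levels. With one variable per node and $\zeta=\eta/(\chi h)$, consider

$$
\begin{aligned}
\min\ &\frac{1-\eta}2y_{\rm root}^2+\frac\zeta2\sum_vy_v^2\\
\text{s.t. }&y_v\ge\ell_j(\bar x)\quad\text{if }v\text{ is leaf }j,\\
&y_v\ge y_w\quad\text{if }w\text{ is a child of }v .
\end{aligned}
$$

In the solution, $y_v^*$ is the largest value of $\ell_j(\bar x)_+$ among the leaves below or at $v$. At most $\chi h$ entries are nonzero, so
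$$\tfrac{1-\eta}2y_{\rm root}^{*2}\le\widetilde V(\bar x)\le\tfrac12y_{\rm root}^{*2}.$$
Hence $\widetilde V\le V_N$ on $\mathbb X_N$, and $\widetilde V\ge(1-3\eta)V_N$ on $\beta\mathbb X_N$.

The constraint matrix has entries $0,\pm1$, with at most two nonzeros per row and three per column. Its squared norm is at most six, so the dual gradient has Lipschitz constant at most $6/\zeta$. Rescaling puts the program in the form (3), with $z=\sqrt{6/\zeta}\,\mu$.

Let $H_v$ be the cost weight of $y_v$. By stationarity, the multipliers of the lower bounds on $y_v$ sum to $H_vy_v^*$ plus the multiplier linking $v$ to its parent, if there is one. Summing from the root shows that the multipliers in each of the $h$ layers of constraints add up to at most
$$\sum_vH_vy_v^*\le y_{\rm root}^*\le\phi(\bar x).$$
Therefore $\|\mu^*\|^2\le2hV_N(\bar x)$, and Proposition 2 gives

$$
\widetilde V(\bar x)-D(\bar x,z^k)\le\frac{24\chi h^2}{\eta(k+1)^2}V_N(\bar x).
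$$

This is at most $\eta V_N(\bar x)$ when $k\ge5h\sqrt\chi/\eta$. Since $4\eta=\epsilon$, the criterion (4) follows. □

*Remark 4:* The program in Theorem 2 is a relaxation built for the criterion (4). We do not claim that it saves arithmetic or returns a feasible input. Its role is to show that no bound like that of Corollary 1 with exponent one can hold for $n\le5$ and bounded $\kappa$.

## VI. Comparison of the bounds

Fix $\epsilon\le1/2$, a block size, and a bound on $\kappa$ large enough to include the problems of Section IV. Let $a_n$ be the infimum of the exponents $a$ such that every problem with $n$ states has a formulation for which $O(\Gamma^a)$ iterations suffice on $\beta\mathbb X_N$. Proposition 1 gives $a_n\le1$. Table I adds the bounds from Corollary 1 and Theorem 2.

**TABLE I.** Bounds on the best attainable exponent of $\Gamma$.

| $n$ | 1, 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
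|---|---|---|---|---|---|---|---|---|
| lower bound on $a_n$ | 0 | 1/5 | 1/3 | 3/7 | 15/28 | 2/3 | 5/6 | 1 |
| upper bound on $a_n$ | 0 | 1/4 | 1/2 | 3/4 | 1 | 1 | 1 | 1 |

The number nine has a simple origin. The proof of Theorem 1 gives exponent one when the $\gamma_i$ sum to one. A part of dimension $m$ contributes at most $(m-1)/(m+3)\le m/9$, with equality only for $m=3$. Three parts of dimension three are therefore the smallest choice that this proof allows.

## VII. Conclusions and future work

For cold-started dual gradient methods with the Lipschitz step size and a fixed tolerance, the bound of [7] is worst-case optimal, up to two logarithms, once there are nine states. This holds over all formulations in Definition 1 with bounded block size, however large they are. For bounded $\kappa$, reformulation always gains a power with at most five states, and a polylogarithmic count can be guaranteed exactly when there are at most two.

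The least dimension in which no power can be gained lies between six and nine, and we conjecture that it is nine. The exact exponents for $3\le n\le8$ are also unknown. The lower bound does not address the factor $\epsilon^{-1/2}$, warm starts, line searches, or other methods such as ADMM.
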